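# Sampling well-conditioned heavy-tailed convex measures at nearly the log-concave cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study densities $p\propto V^{-(d+\nu)/2}$ on $\mathbb R^d$, where $\sqrt V$ is convex and $V$ is smooth, has a known minimiser, and has Hessian eigenvalues in $[1,\kappa]$. These are convex measures with tail index $\nu>0$, and no symmetry is assumed. For fixed $\kappa$ and $\nu$, we prove that a sample with total variation error $\varepsilon$ can be obtained from $O(\log^3(d/\varepsilon))$ draws from log-concave distributions of condition number $\kappa$, and as many convex minimisations. We also construct an exactly invariant Markov chain whose convergence rate is $d\log^2d$ density evaluations, against $d^2$ for the random-walk Metropolis algorithm on the $t$-distribution. Behind these results are two dimension-free theorems on jointly log-concave hierarchical models with well-conditioned latent conditionals. Centring at the conditional mean gives a Gibbs sampler with spectral gap at least $1/(\kappa+1)$, and the translation needed for a move can be computed from a single conditional draw.

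## 1 Introduction

A heavy-tailed distribution in high dimension has a slow variable, its overall scale. The logarithm of the distance from the centre fluctuates by order one, while a local Markov chain Monte Carlo (MCMC) move changes it very little. For the $t$-distribution, the best convergence rate of the random-walk Metropolis (RWM) algorithm is therefore $d^2$ rather than the Gaussian rate $d$ (Kamatani, 2020).

Kamatani (2014) recovered the rate $d$ for spherically symmetric normal scale mixtures with the mixed preconditioned Crank–Nicolson (MpCN) algorithm. That paper left open how to go beyond this class. It also observed that the algorithm depends on the choice of origin, and suggested estimating the peak first. The question underneath is whether heavy tails have to cost a power of $d$ once symmetry is lost.

We show that they do not, for the well-conditioned members of Borell's (1975) class of convex measures. Let $\nu>0$ and

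$$P(dx)\propto V(x)^{-(d+\nu)/2}\,dx,\tag{1.1}$$

where $V$ is smooth and

$$\sqrt V\ \text{is convex},\qquad I_d\preceq\nabla^2V\preceq\kappa I_d,\qquad V(0)=\min V=1.\tag{1.2}$$

The first condition is the heavy-tailed counterpart of log-concavity. The last is a normalisation, which presupposes that the minimiser is known.

Put $F(y,t)=t^2V(y/t)$. If $(Y,T)$ has density proportional to $t^{\nu-1}e^{-F(y,t)}$ on $\mathbb R^d\times(0,\infty)$, then $Y/T\sim P$. Given $T=t$, the law $\mu_t$ of $Y$ is log-concave with condition number $\kappa$. The difficulty is to move $t$. Our algorithm, the *chord algorithm*, alternates updates of $y$ given $t$ with the following step.

- Propose $t^*$, and draw a pilot point $\bar y$ from $\mu_{(t+t^*)/2}$.
- Find the vector $a$ that minimises $F(\bar y-a/2,t)+F(\bar y+a/2,t^*)$.
- Accept or reject $(y+a,t^*)$ by the ordinary Metropolis–Hastings rule.

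Convexity forces $\mu_t$ and $\mu_{t^*}$ to be near translates of each other whenever their normalising constant is nearly log-affine between $t$ and $t^*$. The translation is a difference of two means, and averaging independent draws would take order $d$ of them to find it to unit accuracy. We prove that one chord is enough. For fixed $\kappa$ and $\nu$, this reduces sampling from (1.1)–(1.2) to polylogarithmically many log-concave problems (Theorems 3.3 and 3.4). The same mechanism applies to jointly log-concave hierarchical models with any number of hyperparameters, provided the latent conditionals are well-conditioned (Theorems 3.1 and 3.2).

Polynomial-time sampling of heavy-tailed densities with a concavity property goes back to Chandrasekaran, Deshpande and Vempala (2009). Recent approaches use stereographic projection (Milinanni, Farghly and Yang, 2026) or a map to a ball (Brešar and Mijatović, 2026). The implementable stable proximal sampler of He et al. (2024) has logarithmic dependence on the accuracy for $t$-distributions with $\nu\ge1$, and polynomial dependence for $\nu<1$. For inverse-gamma scale mixtures of a smooth strongly log-concave law, Qin (2026) bounds the warm-start mixing time of RWM by $O(d^{2+2/\nu})$ at fixed accuracy. To our knowledge, no bound nearly linear in $d$ was available for the class (1.2) with fixed $\nu$.

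Several ingredients are borrowed. The lift to $(y,t)$ is classical, and underlies the ratio-of-uniforms method (Kinderman and Monahan, 1977). Centring and non-centring of hierarchical models are surveyed by Papaspiliopoulos, Roberts and Sköld (2007). Ascolani, Lavenant and Zanella (2024) bound Gibbs samplers through the conditioning of the *joint* law, whereas our bounds involve only a conditional law. Joint updates of hyperparameters and latent variables appear in Knorr-Held and Rue (2002), and auxiliary conditional draws in Murray, Ghahramani and MacKay (2006).

The main analytic tool is McCann's (1997) transport approach to inequalities of Brunn–Minkowski type. Its remainder terms have been used for stability by Eldan and Klartag (2014) and, with Caffarelli's theorem, by Courtade, Fathi and Pananjady (2018). Lemma 4.1 is a form of the reinforced Brascamp–Lieb inequality of Hargé (2008) and Cordero-Erausquin (2017).

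Section 2 defines the algorithm and shows that the peak can be the wrong centre. Section 3 states the results and Section 4 proves them. The appendix collects the cited inequalities and two technical arguments.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the order of symmetric matrices and $\mathrm{KL}$ for relative entropy. Measures and their densities share a symbol. The letters $c,C$ denote positive universal constants that may change from line to line. Evaluations are counted in exact real arithmetic. For the target (1.1), set

$$\nu_0=\min\{\nu,1\},\qquad D=d+\nu,\qquad B=60\kappa^2D/\nu_0 .$$

## 2 The chord algorithm and its performance

### 2.1 Hierarchical form of the target

Let $\Theta\subset\mathbb R^r$ be open and convex. Consider a probability measure

$$\Pi(dy,d\theta)\propto e^{-F(y,\theta)}q(\theta)\,dy\,d\theta\tag{2.1}$$

on $\mathbb R^d\times\Theta$, where $q>0$ and $F$ is convex with $I_d\preceq\nabla_y^2F\preceq\kappa I_d$. Define

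$$\Phi(\theta)=-\log\int e^{-F(y,\theta)}dy,\qquad \mu_\theta(y)=e^{\Phi(\theta)-F(y,\theta)},\qquad m(\theta)=\int y\,\mu_\theta(dy).$$

The function $\Phi$ is convex by Prékopa's theorem, which also follows from (4.3) below. With $\bar\theta=(\theta+\theta^*)/2$, its midpoint deficit is

$$\delta(\theta,\theta^*)=\tfrac12\Phi(\theta)+\tfrac12\Phi(\theta^*)-\Phi(\bar\theta)\ge0 .$$

The target (1.1) corresponds to

$$\Theta=(0,\infty),\qquad F(y,t)=t^2V(y/t),\qquad q(t)=t^{\nu-1}.\tag{2.2}$$

Indeed, $\sqrt F$ is the perspective of $\sqrt V$, so $F$ is convex, and $\nabla^2_yF(y,t)=\nabla^2V(y/t)$. In the variables $(x,t)=(y/t,t)$ the density is proportional to $t^{d+\nu-1}e^{-t^2V(x)}$. Integrating over $t$ gives (1.1).

### 2.2 The chord algorithm

For $\theta,\theta^*\in\Theta$, the *chord* through $z\in\mathbb R^d$ is

$$\hat a(z)=\operatorname*{argmin}_{a\in\mathbb R^d}\ \{F(z-a/2,\theta)+F(z+a/2,\theta^*)\}.$$

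Neither the pilot draw nor the minimisation has to be exact.

**Definition 1.** A random vector $A=A(\theta,\theta^*)$, generated without reference to the current $y$, is an *admissible shift* if:

- **(S1)** $A(\theta^*,\theta)$ and $-A(\theta,\theta^*)$ have the same law for $\theta\ne\theta^*$;
- **(S2)** $A$ can be coupled with $\bar Y\sim\mu_{\bar\theta}$ so that $\|A-\hat a(\bar Y)\|\le\kappa^{-1/2}$ with probability at least $3/4$.

The exact chord $\hat a(\bar Y)$ is admissible. Any numerical procedure satisfies (S1) if it treats the pair in lexicographic order and then adjusts the sign.

Let $g(\theta,\theta^*)$ be a proposal density. From $(y,\theta)$, the *chord kernel* $J$ draws $\theta^*$ and $A$, and moves to $(y+A,\theta^*)$ with probability

$$\min\left\{1,\ \frac{e^{-F(y+A,\theta^*)}q(\theta^*)g(\theta^*,\theta)}{e^{-F(y,\theta)}q(\theta)g(\theta,\theta^*)}\right\}.\tag{2.3}$$

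**Lemma 2.1.** *Under (S1), $J$ is reversible with respect to $\Pi$.*

*Proof.* By (S1) and translation invariance of $dy$, the involution $(y,\theta,\theta^*,a)\mapsto(y+a,\theta^*,\theta,-a)$ preserves the measure $dy\,d\theta\,d\theta^*\,\mathbb P(A(\theta,\theta^*)\in da)$. With respect to this measure, the stationary flow of accepted moves has density proportional to the minimum of the numerator and the denominator in (2.3). The involution exchanges these two. ∎

Let $\bar\alpha(\theta,\theta^*)$ be the mean of (2.3) over $A$ and $y\sim\mu_\theta$. If $y$ is redrawn from $\mu_\theta$ before each move, the values of $\theta$ form a reversible chain with proposal $g$ and acceptance probability $\bar\alpha$. We call its kernel $\bar J$. Its benchmark is the collapsed sampler, which requires $\Phi$ and accepts with probability

$$\alpha(\theta,\theta^*)=\min\{1,\varrho\},\qquad \varrho=\frac{e^{-\Phi(\theta^*)}q(\theta^*)g(\theta^*,\theta)}{e^{-\Phi(\theta)}q(\theta)g(\theta,\theta^*)}.$$

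To avoid exact conditional draws, we use $K=R^kJR^k$. Here $R$ is the lazy RWM update of $y$ given $\theta$, with $N_d(0,(\kappa d)^{-1}I_d)$ increments. The kernel $K$ is $\Pi$-reversible.

For the model (2.2), set $\omega(t)=\log t+t^2/D$. We propose $t^*$ by $\omega(t^*)=\omega(t)+\xi$, where $\xi$ has density

$$g_0(z)=\frac{1_{\{|z|\le1\}}}{2\log(1+B)\,(|z|+1/B)} .\tag{2.4}$$

This law gives comparable weight to each dyadic step size between $1/B$ and $1$, so the spread of $T$ need not be known.

### 2.3 Shift perturbation: the peak can be the wrong centre

Under (1.2), the mode of every $\mu_t$ is the origin. Changing $t$ with $y$ fixed dilates $x$ about the peak of $P$. For the $t$-distribution this is ideal, because $Y$ and $T$ are independent. In general it loses a factor $d$.

**Proposition 2.1.** *There is a universal $\kappa$ such that, for every $d\ge2$, some $V$ satisfying (1.2) has the following properties.*

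1. *For each $\nu>0$, the two-block Gibbs sampler for $(Y,T)$ has spectral gap at most $C_\nu/d$, where $C_\nu$ depends only on $\nu$.*
2. *After any invertible linear change of the variables $(y,t)$, the condition number of $F$ is at least $4d$.*

The proof is in Appendix A.3. Part 2 shows that bounds for well-conditioned log-concave sampling cannot simply be applied to the lift.

## 3 High-dimensional theory

### 3.1 Spectral gap and convergence rate

For a reversible kernel $K$, let $\mathrm{Gap}(K)$ be the infimum of $\langle f,(I-K)f\rangle/\mathrm{Var}f$ over non-constant square-integrable $f$. Suppose $\mathrm{Gap}(K)\ge\gamma$ with $\gamma\in(0,1]$. For the stationary chain $(\xi_i)$, the spectral theorem gives

$$\mathrm{Var}\Big(\frac1M\sum_{i<M}f(\xi_i)\Big)\le\frac{2\,\mathrm{Var}f}{M\gamma}.$$

Thus the chain is weakly consistent with rate $1/\gamma$ in the sense of Kamatani (2014). To compare algorithms, we multiply this rate by the number of density evaluations per iteration.

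The gap of a two-block Gibbs sampler for $(U,\vartheta)$ means the gap of either marginal chain. It equals $\inf_f\mathbb E\,\mathrm{Var}(f(\vartheta)\mid U)/\mathrm{Var}f(\vartheta)$, which is one minus the squared maximal correlation of $U$ and $\vartheta$ (Liu, Wong and Kong, 1994).

### 3.2 Assumptions on the target probability distribution

**Assumption 1.** In (2.1), $F$ is smooth and convex, and $I_d\preceq\nabla_y^2F\preceq\kappa I_d$. Its second derivatives grow at most polynomially in $y$, locally uniformly in $\theta$.

The growth condition only justifies differentiation under the integral sign. No bound on a derivative in $\theta$ enters any estimate.

**Assumption 2.** The target is (1.1), where $V$ is smooth and satisfies (1.2), and $\Pi$ is given by (2.2).

Assumption 2 implies Assumption 1. Up to normalisation it covers the elliptical $t$-distributions. It also covers non-elliptical examples such as $V=(V_1^s+V_2^s)^{1/s}$ with fixed $s\ge1$, where $V_1,V_2$ are positive quadratic polynomials with arbitrary centres and Hessians comparable to $I_d$.

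### 3.3 Main results

In a Gaussian vector, a regression residual is independent of the regressor. A quantitative version survives under Assumption 1.

**Theorem 3.1.** *Let Assumption 1 hold, let $q$ be smooth and log-concave, and let $(Y,\vartheta)\sim\Pi$. Put $U=Y-m(\vartheta)$. The squared maximal correlation of $U$ and $\vartheta$ is at most $\kappa/(\kappa+1)$. Hence the two-block Gibbs sampler for $(U,\vartheta)$ has spectral gap at least $1/(\kappa+1)$, for all $d$ and $r$.*

Under Assumption 2 with $\nu\ge1$, this represents $X\sim P$ as $m(T)/T+U/T$, with the dependence between $U$ and $T$ bounded uniformly in $d$. The function $m$ is unknown in practice. The next theorem shows that the chord replaces it.

**Theorem 3.2.** *Under Assumption 1, for any weight $q$, any proposal $g$ and any admissible shift,*

$$\tfrac1{11}\,e^{-108\kappa^2\delta(\theta,\theta^*)}\,\alpha(\theta,\theta^*)\ \le\ \bar\alpha(\theta,\theta^*)\ \le\ \alpha(\theta,\theta^*).$$

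*In particular, suppose that $\nabla^2\Phi\preceq\beta I_r$ and that proposed steps have length at most $1/(\kappa\sqrt\beta)$. Then $\mathrm{Gap}(\bar J)$ is at least a universal constant times the gap of the collapsed sampler with the same proposal.*

We now return to heavy tails, where every $\nu>0$ is allowed.

**Theorem 3.3.** *Under Assumption 2, with the proposal (2.4) and any admissible shift,*

$$\mathrm{Gap}(\bar J)\ge\gamma:=\frac{c\,\nu_0^2}{\kappa^4\log B}.$$

*The shift and the integer $k$ can be chosen so that $\mathrm{Gap}(K)\ge\gamma/2$ and one iteration of $K$ uses at most $C\kappa d\log B$ evaluations of $V$ and no derivatives. For fixed $\kappa$ and $\nu$, the convergence rate of $K$ is therefore $d\log^2d$ density evaluations.*

The last theorem requires neither stationarity nor a warm start.

**Theorem 3.4.** *Let Assumption 2 hold, let $0<\varepsilon\le1/2$, and put*

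$$N=C\kappa^6\nu_0^{-2}\log^3(B/\varepsilon).$$

*There is an algorithm whose output is within $\varepsilon$ of $P$ in total variation. It uses at most $N$ draws from the distributions $\mu_t$, each allowed a total variation error $\varepsilon/(2N)$, and at most $CN\kappa\log(2\kappa d)$ further evaluations of $(V,\nabla V)$.*

**Corollary 3.1.** *Under Assumption 2 with fixed $\kappa$ and $\nu$, total variation error $\varepsilon\le1/2$ is attained with*

1. *$O(d\log^4(d/\varepsilon))$ evaluations of $V$, or*
2. *$d^{1/2}\,\mathrm{polylog}(d/\varepsilon)$ evaluations of $(V,\nabla V)$.*

*Proof.* Each $\mu_t$ has condition number at most $\kappa$ and mode $0$. For part 1, use RWM as in (A6) of the appendix, and replace gradients by finite differences. For part 2, use the sampler in (A7). ∎

### 3.4 Discussion

- Theorem 3.4 transfers any improvement in log-concave sampling. Building on OpenAI (2026), Guo et al. (2026) report samplers whose gradient complexity at fixed $\kappa$ is an arbitrarily small power of the dimension and of the inverse accuracy. With such a sampler, the class (1.2) needs $d^{o(1)}$ evaluations of $(V,\nabla V)$ for fixed $\kappa,\nu,\varepsilon$.

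- For the spherical $t$-distribution, $\hat a=0$ and the chord move is a dilation of $x$. The Haar measure $dt/t$ used by MpCN also appears in our proof: for every $\nu>0$, the law of $T$ is a log-concave function times this measure.

- Theorem 3.1 is sharp as $\kappa\downarrow1$. Take $d$ even, $E$ diagonal with entries $\pm1$ and trace zero, $q=1$, $|\theta|<\eta<1$ and $F=\frac{1+\eta}2\langle y,(I_d+\theta E)^{-1}y\rangle$. Then $\kappa=(1+\eta)/(1-\eta)$, $m=0$, and $\vartheta$ has density proportional to $(1-\theta^2)^{d/4}$. The statistic $(1+\eta)\langle Y,EY\rangle$ has conditional mean $d\theta$ and conditional variance $2d(1+\theta^2)$. Its squared correlation with $\vartheta$ tends to $1/2$ as $d\to\infty$.

- The constants and the powers of $\kappa$ in Theorems 3.2–3.4 have not been optimised, and we report no numerical experiments. We do not know whether the logarithms can be removed. Heavy-tailed targets outside (1.2), such as products of Cauchy distributions, are not covered.

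## 4 Proofs

The labels (A1)–(A8) refer to the results stated in Appendix A.1.

### 4.1 Centring at the conditional mean

**Lemma 4.1.** *Let $\mu\propto e^{-f}$ with $f$ smooth and $I_d\preceq H:=\nabla^2f\preceq\kappa I_d$. Let $s$ be smooth, with $s,\nabla s\in L^2(\mu)$ and $\mathrm{Cov}_\mu(y,s)=0$. Then*

$$(1+\kappa^{-1})\,\mathrm{Var}_\mu s\le\mathbb E_\mu\langle\nabla s,H^{-1}\nabla s\rangle .$$

*Proof.* Let $L=\Delta-\langle\nabla f,\nabla\rangle$. By (A2), choose compactly supported $\varphi_n$ with $-L\varphi_n\to s-\mathbb Es$ in $L^2(\mu)$. Then $\mathbb E\nabla\varphi_n=-\mathbb E[yL\varphi_n]\to0$. Bochner's formula and the Poincaré inequality (A1), applied to each partial derivative, give

$$\begin{aligned}\mathbb E(L\varphi_n)^2&\ge\mathbb E\|\nabla\varphi_n\|^2-o(1)+\mathbb E\langle\nabla\varphi_n,H\nabla\varphi_n\rangle\\&\ge(1+\kappa^{-1})\,\mathbb E\langle\nabla\varphi_n,H\nabla\varphi_n\rangle-o(1).\end{aligned}$$

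Since $\mathrm{Var}\,s=\lim\mathbb E\langle\nabla s,\nabla\varphi_n\rangle$, the Cauchy–Schwarz inequality yields

$$(\mathrm{Var}\,s)^2\le\mathbb E\langle\nabla s,H^{-1}\nabla s\rangle\cdot\frac{\mathrm{Var}\,s}{1+\kappa^{-1}}.\qquad\blacksquare$$

*Proof of Theorem 3.1.* Absorb $-\log q$ into $F$, so that $\vartheta$ has density proportional to $e^{-\Phi}$. Fix $\theta$ and a direction $e\in\mathbb R^r$. A subscript $\theta$ indicates integration against $\mu_\theta$. Put

$$b=\partial_em(\theta)=-\mathrm{Cov}_\theta(y,\partial_eF),\qquad s=\partial_eF+\langle b,\nabla_yF\rangle .$$

Integration by parts gives $\mathrm{Cov}_\theta(y,\langle b,\nabla_yF\rangle)=b$. Hence $\mathrm{Cov}_\theta(y,s)=0$.

Let $s_2(y)$ be the second derivative of $F$ at $(y,\theta)$ in the direction $(b,e)$. Differentiating $\Phi(\theta+ue)=-\log\int e^{-F(y+ub,\theta+ue)}dy$ twice at $u=0$, we get

$$\partial_e^2\Phi=\mathbb E_\theta s_2-\mathrm{Var}_\theta s .$$

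Write $H=\nabla_y^2F$. Convexity in the direction $(b+v,e)$ gives $s_2+2\langle v,\nabla s\rangle+\langle v,Hv\rangle\ge0$ for every $v$. Taking $v=-H^{-1}\nabla s$ shows that $s_2\ge\langle\nabla s,H^{-1}\nabla s\rangle$. By Lemma 4.1,

$$\mathrm{Var}_\theta s\le\kappa\,\partial_e^2\Phi .\tag{4.1}$$

For bounded measurable $f$, let

$$\bar f(\theta)=\mathbb E[f(U)\mid\vartheta=\theta]=\int f(u)\,\mu_\theta(u+m(\theta))\,du .$$

Then $\partial_e\bar f=-\mathrm{Cov}_\theta(f(y-m(\theta)),s)$. By (4.1),

$$(\partial_e\bar f)^2\le\kappa\,\mathrm{Var}(f(U)\mid\vartheta=\theta)\,\partial_e^2\Phi\qquad\text{for all }e .$$

Apply (A1) to the potential $\Phi+\eta\|\theta\|^2$ and let $\eta\downarrow0$. This gives

$$\mathrm{Var}\bar f(\vartheta)\le\kappa\,\mathbb E\,\mathrm{Var}(f(U)\mid\vartheta)=\kappa\,\{\mathrm{Var}f(U)-\mathrm{Var}\bar f(\vartheta)\}.$$

Thus $\mathrm{Var}\bar f(\vartheta)\le\frac\kappa{\kappa+1}\mathrm{Var}f(U)$. Bounded functions are dense in $L^2$, so the theorem follows. ∎

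### 4.2 One chord finds the translation

Fix $\theta,\theta^*$, and write $\delta=\delta(\theta,\theta^*)$ and $a_*=m(\theta^*)-m(\theta)$. For $a\in\mathbb R^d$, set

$$\mathcal K(a)=\int\mu_\theta(y)\log\frac{\mu_\theta(y)}{\mu_{\theta^*}(y+a)}\,dy .$$

**Proposition 4.1.** *Under Assumption 1, for every $a\in\mathbb R^d$ and for $\bar Y\sim\mu_{\bar\theta}$,*

$$\mathcal K(a)\le12\kappa^2\delta+\frac\kappa2\|a-a_*\|^2,\qquad \mathbb E\|\hat a(\bar Y)-a_*\|^2\le24\kappa\delta .$$

*Proof.* We use the subscripts $0,\frac12,1$ for $\theta,\bar\theta,\theta^*$.

**Step 1: decomposition of the deficit.** Let $S$ be the Brenier map from $\mu_0$ to $\mu_1$. By (A3), $S$ is a bi-Lipschitz bijection, and almost everywhere $\nabla S$ is symmetric with eigenvalues $\lambda_i\in[\kappa^{-1/2},\kappa^{1/2}]$. The map $y\mapsto(y+S(y))/2$ is also a bi-Lipschitz bijection, being the Lipschitz gradient of a strongly convex function.

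Let $Y_0\sim\mu_0$, $Y_1=S(Y_0)$ and $Z=(Y_0+Y_1)/2$, and let $\tilde\mu$ be the law of $Z$. Changing variables, we have almost surely

$$\mu_0(Y_0)=\mu_1(Y_1)\prod_i\lambda_i=\tilde\mu(Z)\prod_i\frac{1+\lambda_i}2 .\tag{4.2}$$

Define the nonnegative random variables

$$\Gamma_1=\tfrac12F_0(Y_0)+\tfrac12F_1(Y_1)-F_{1/2}(Z),\qquad\Gamma_2=\sum_i\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}} .$$

By (4.2), $\log\tilde\mu(Z)=\frac12\log\mu_0(Y_0)+\frac12\log\mu_1(Y_1)-\Gamma_2$. Subtracting $\log\mu_{1/2}(Z)$ and taking expectations, we obtain

$$\delta=\mathrm{KL}(\tilde\mu\,|\,\mu_{1/2})+\mathbb E\Gamma_1+\mathbb E\Gamma_2 .\tag{4.3}$$

With $e_i=(\lambda_i-1)/(\lambda_i+1)$, we have $\Gamma_2=-\frac12\sum\log(1-e_i^2)\ge\frac12\sum e_i^2$. Hence $\sum(\lambda_i-1)^2\le8\kappa\Gamma_2$. The Poincaré inequality for $\mu_0$, applied to each coordinate of $S(y)-y$, now gives

$$\mathbb E\|Y_1-Y_0-a_*\|^2\le\mathbb E\sum_i(\lambda_i-1)^2\le8\kappa\,\mathbb E\Gamma_2 .\tag{4.4}$$

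**Step 2: the entropy bound.** By (4.2),

$$\mathcal K(a)=\mathbb E\Big[F_1(Y_0+a)-F_1(Y_1)+\sum_i\log\lambda_i\Big].$$

Put $v(y)=S^{-1}(y)+a-y$, so that $v(Y_1)=Y_0+a-Y_1$. The upper Hessian bound gives

$$F_1(Y_0+a)-F_1(Y_1)\le\langle\nabla F_1(Y_1),v(Y_1)\rangle+\tfrac\kappa2\|v(Y_1)\|^2 .$$

Since $v$ is Lipschitz, integration by parts shows that the inner product has mean $\mathbb E\operatorname{div}v(Y_1)=\mathbb E\sum(\lambda_i^{-1}-1)$. For $\lambda\ge\kappa^{-1/2}$,

$$\lambda^{-1}-1+\log\lambda\le(\lambda-1)^2/\lambda\le\kappa(\lambda-1)^2 .$$

Also, $v(Y_1)$ has mean $a-a_*$. By (4.3) and (4.4),

$$\mathcal K(a)\le8\kappa^2\delta+\tfrac\kappa2\big(8\kappa\delta+\|a-a_*\|^2\big),$$

which is the first claim.

**Step 3: the chord.** For each $z$, the function

$$a\mapsto\tfrac12F_0(z-a/2)+\tfrac12F_1(z+a/2)-F_{1/2}(z)$$

is nonnegative, has Hessian at least $I_d/4$, and is minimal at $\hat a(z)$. Evaluating it at $z=Z$ and $a=Y_1-Y_0$ gives

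$$\|\hat a(Z)-(Y_1-Y_0)\|^2\le8\Gamma_1 .\tag{4.5}$$

Differentiating $\nabla F_0(z-\hat a/2)=\nabla F_1(z+\hat a/2)$ gives $\nabla\hat a=2(H_0+H_1)^{-1}(H_0-H_1)$, where $H_0,H_1$ are the Hessians at the two endpoints. Put $\Sigma=H_0+H_1$. The matrix $\Sigma^{-1/2}(H_0-H_1)\Sigma^{-1/2}$ has norm at most one, and $\Sigma^{1/2}$ has condition number at most $\sqrt\kappa$. So $\hat a$ is $2\sqrt\kappa$-Lipschitz. By (A4), we can couple $\bar Y$ with $Z$ so that

$$\mathbb E\|\hat a(\bar Y)-\hat a(Z)\|^2\le8\kappa\,\mathrm{KL}(\tilde\mu\,|\,\mu_{1/2}).\tag{4.6}$$

The three vectors estimated in (4.4)–(4.6) sum to $\hat a(\bar Y)-a_*$. By (4.3), its second moment is at most $3\cdot8\kappa\delta$. ∎

*Proof of Theorem 3.2.* By Markov's inequality, $\|\hat a(\bar Y)-a_*\|^2\le96\kappa\delta$ with probability at least $3/4$. By (S2), $\|A-a_*\|^2\le192\kappa\delta+2/\kappa$ with probability at least $1/2$. Proposition 4.1 therefore gives

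$$\mathbb P\big(\mathcal K(A)\le108\kappa^2\delta+1\big)\ge\tfrac12 .\tag{4.7}$$

Now $\bar\alpha=\mathbb E\int\min\{\mu_\theta(y),\varrho\,\mu_{\theta^*}(y+A)\}\,dy$, which is at most $\min\{1,\varrho\}=\alpha$. By (A5) and (4.7),

$$\bar\alpha\ge\alpha\,\mathbb E\int\min\{\mu_\theta(y),\mu_{\theta^*}(y+A)\}\,dy\ge\frac\alpha2\,\mathbb Ee^{-\mathcal K(A)}\ge\frac\alpha{4e}\,e^{-108\kappa^2\delta}.$$

In the last assertion of the theorem, $\delta\le\beta\|\theta-\theta^*\|^2/8\le1/(8\kappa^2)$. The two Dirichlet forms are then comparable up to a universal constant. ∎

### 4.3 Convergence in the heavy-tailed case

From here on, Assumption 2 holds. Put $\Psi(t)=\Phi(t)-\nu\log t$ and $\sigma(t)=t\Psi'(t)$. The law of $T$ is

$$\pi(dt)=Z_\pi^{-1}e^{-\Psi(t)}\,dt/t .$$

The function $\Psi$ is strictly convex, and $\delta$ is at most the midpoint deficit of $\Psi$.

**Lemma 4.2.**

1. *We have $|\sigma(t)-2t^2|\le D$. The minimiser $t_*$ of $\Psi$ lies in $[1/B,B]$, and $|\Psi'|\le B^2$ on $[1/B,2B]$.*
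2. *Let $I_t=(0,t)$ for $t<t_*$ and $I_t=(t,\infty)$ for $t\ge t_*$. Put $\tau(t)=\int_{I_t}e^{\Psi(t)-\Psi(u)}du/u$. Then $\tau\le3/\nu_0$ and $|\sigma|\tau\le9/\nu_0$, and $\sigma\tau\le1$ for $t\ge t_*$. Moreover $Z_\pi\le4e^{-\Psi(t_*)}/\nu_0$.*

*Proof.* Let $\mathbb E_t$ refer to the density proportional to $e^{-t^2V(x)}$. From $e^{-\Phi(t)}=t^d\int e^{-t^2V}dx$ we get $t\Phi'(t)=2t^2\mathbb E_tV-d$. Convexity and integration by parts give

$$0\le t^2\,\mathbb E_t(V-1)\le t^2\,\mathbb E_t\langle x,\nabla V\rangle=d .$$

Hence $|t\Phi'(t)-2t^2|\le d$, which proves the bound on $\sigma$. For $t\le1$, convexity gives $\Phi'(t)\le\Phi'(1)\le d+2$. So $\Psi'<0$ for $t<\nu_0/(d+2)$, while $\Psi'>0$ for $t^2>D/2$. This locates $t_*$. On $[1/B,2B]$ we have $|\Psi'|\le2t+D/t\le B^2$.

For part 2, the function $\Psi+\nu_0\log t$ is convex. Its tangent at $t$ gives, with $\sigma=\sigma(t)$,

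$$v^{-1}e^{\Psi(t)-\Psi(tv)}\le v^{\nu_0-1}e^{-(\sigma+\nu_0)(v-1)}\qquad(v>0).$$

If $\sigma\ge0$, integration over $v>1$ gives $\tau\le1/(\sigma+\nu_0)$. If $\sigma\le0$, the integral over $v<1$ is at most

$$e\int_0^1v^{\nu_0-1}e^{-|\sigma|(1-v)}dv\le e/\nu_0 .$$

Splitting it at $v=1/2$ also gives $|\sigma|\tau\le e(|\sigma|e^{-|\sigma|/2}/\nu_0+2)\le9/\nu_0$. Both integral bounds apply at $t_*$, and their sum bounds $Z_\pi e^{\Psi(t_*)}$. ∎

*Proof of Theorem 3.3.* We compare $\bar J$ with a random walk in a quantile coordinate. Put

$$G(t)=\pi((0,t)),\qquad\zeta=\log\frac G{1-G},\qquad j(t)=t\omega'(t)=1+\frac{2t^2}D .$$

Then $\zeta(T)$ has the standard logistic law, and $\omega(T)$ has density $w=Z_\pi^{-1}e^{-\Psi}/j$. Set $\ell=d\omega/d\zeta=G(1-G)/w$.

We first show that

$$\frac1{4D}\le\ell\le\frac9{\nu_0}.\tag{4.8}$$

Lemma 4.2 gives $|d\Psi/d\omega|=|\sigma|/j\le D$. Also $0\le d\log j/d\omega=2(j-1)/j^2\le1/2$. So $\log w$ is $2D$-Lipschitz in $\omega$, and both $G$ and $1-G$ are at least $w/(2D)$. This proves the lower bound. For the upper bound, use $\ell\le\pi(I_t)/w=j\tau$. If $t^2\le D$, then $j\le3$ and $\ell\le9/\nu_0$. If $t^2>D$, then $\sigma\ge t^2$ and $j\le3\sigma$, so $\ell\le3$.

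The same estimates give

$$\Big|\frac{d\Psi}{d\zeta}\Big|\le|\sigma|\tau\le\frac9{\nu_0},\qquad\Big|\frac{d\log w}{d\zeta}\Big|\le\frac{14}{\nu_0},\qquad\Big|\frac{d\log\ell}{d\zeta}\Big|\le\frac{15}{\nu_0}.$$

Let $h=\nu_0/(15\kappa^2)$, so that $1/B=h/(4D)\le h\ell$. For two points with $|\zeta-\zeta^*|\le h$, we obtain

$$|\omega-\omega^*|\le\min\{1,\ eh\ell(\zeta^*)\},\qquad\alpha=\min\{1,w^*/w\}\ge e^{-1},\qquad\delta\le\kappa^{-2}.$$

The last bound holds because $\delta$ is at most the oscillation of $\Psi$ between $t$ and $t^*$. By Theorem 3.2, $\bar\alpha\ge c$. In the coordinate $\zeta$, the transition density of $\bar J$ between these points is thus at least

$$c\,g_0(\omega^*-\omega)\,\ell(\zeta^*)\ge\frac c{h\log B}.$$

Lemma A.1 gives $\mathrm{Gap}(\bar J)\ge ch^2/\log B$, which is the first claim. We may assume $\gamma\le1$.

Let $\mathcal E$ denote conditional expectation given $T$, as an operator on $L^2(\Pi)$. The operator $\mathcal EJ\mathcal E$ acts as $\bar J$ on functions of $T$ and vanishes on their orthogonal complement. Its gap is therefore at least $\gamma$. By (A6), $\|R^k-\mathcal E\|\le\gamma/4$ for some $k\le C\kappa d\log B$. Then $\|K-\mathcal EJ\mathcal E\|\le\gamma/2$, so $\mathrm{Gap}(K)\ge\gamma/2$.

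It remains to implement the shift. By (A6), $C\kappa d\log(2\kappa d)$ RWM steps produce a pilot with total variation error at most $1/8$. An exact pilot satisfies $\mathbb E\|\bar Y\|^2\le\mathbb E\langle\bar Y,\nabla_yF\rangle=d$, so $\|\bar Y\|^2\le8d$ with probability at least $7/8$. Every $F(\cdot,t)$ is minimal at $0$, so $\hat a(0)=0$ and $\|\hat a(\bar Y)\|\le2\sqrt\kappa\,\|\bar Y\|$.

The objective defining $\hat a$ has condition number at most $\kappa$. When $\|\bar Y\|^2\le8d$, gradient descent from $a=0$ therefore reaches accuracy $\kappa^{-1/2}/2$ in $C\kappa\log(2\kappa d)$ steps. Finite differences give each gradient to any prescribed accuracy with $O(d)$ evaluations of $V$. Hence (S2) holds at the stated cost, and ordering the pair ensures (S1). ∎

### 4.4 Sampling without a warm start

*Proof of Theorem 3.4.* We first use exact draws from the $\mu_t$ and obtain error at most $\varepsilon/2$. Shifts are computed by gradient descent as above.

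**Step 1: a noisy comparison.** For a pair $(t,t')$, draw $Y\sim\mu_t$ and, independently, $A=A(t,t')$. The computable quantity

$$\widehat\Delta=F(Y,t)-F(Y+A,t')+\nu\log(t'/t)$$

equals $\Psi(t)-\Psi(t')-\Xi$, where $\Xi=\log\{\mu_t(Y)/\mu_{t'}(Y+A)\}$. We have $\mathbb E[e^{-\Xi}\mid A]=1$ and $\mathbb E[\Xi\mid A]=\mathcal K(A)$, so $\mathbb E[\Xi_+\mid A]\le\mathcal K(A)+1$. Markov's inequality and (4.7) give, for every $\Lambda>0$,

$$\mathbb P(\Xi\le-\Lambda)\le e^{-\Lambda},\qquad\mathbb P(\Xi\le216\kappa^2\delta+4)\ge\tfrac14 .\tag{4.9}$$

**Step 2: locating the scale.** Put $n=1+\lceil648\kappa^2\log B\rceil$ and $\Lambda=\lceil C\log(B/\varepsilon)\rceil$. Start with the interval $[1/B,B]$ and repeat the following round.

- Divide the current interval into $4n$ equal parts by points $t_0<\dots<t_{4n}$. If its length is at most $B^{-2}$, return $\hat t=t_{2n}$.
- For each ordered pair of neighbours $(t_i,t_{i'})$ with $n\le i,i'\le3n$, compute $\Lambda$ independent copies of $\widehat\Delta$.
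- If no copy exceeds $\Lambda$, return $\hat t=t_{2n}$. Otherwise choose a pair with such a copy, cut the interval at $t_i$, and keep the part containing $t_{i'}$.

Each cut removes at least a quarter of the interval, so there are at most $12\log B$ rounds. Call the run *good* if $\Xi>-\Lambda$ in every copy and each tested pair has a copy with $\Xi\le216\kappa^2\delta+4$. By (4.9), the run fails to be good with probability at most

$$48\,n\log B\,\{\Lambda e^{-\Lambda}+(3/4)^\Lambda\}\le\varepsilon/4,$$

provided the constant in $\Lambda$ is large enough. In a good run, a cut occurs only if $\Psi(t_{i'})<\Psi(t_i)$, so $t_*$ is never discarded. We claim that then

$$\Psi(\hat t)-\Psi(t_*)\le4n(\Lambda+4).\tag{4.10}$$

If the interval has length at most $B^{-2}$, this follows from Lemma 4.2. Otherwise no cut was found. Suppose that $t_*\le t_{2n}$, the other case being symmetric. The increments $\Delta_i=\Psi(t_{i+1})-\Psi(t_i)$, for $2n\le i<3n$, are nonnegative, nondecreasing and at most $B^3$. Convexity gives $\delta(t_i,t_{i+1})\le(\Delta_i-\Delta_{i-1})/2$. Since the pair $(t_{i+1},t_i)$ produced no cut,

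$$\Delta_i\le\Lambda+4+108\kappa^2(\Delta_i-\Delta_{i-1}).$$

If $\Delta_{2n}\ge2(\Lambda+4)$, it follows that $\Delta_{i-1}\le(1-1/(216\kappa^2))\Delta_i$ for $2n<i<3n$. Then $\Delta_{2n}\le B^3e^{-(n-1)/(216\kappa^2)}\le1$, a contradiction. Hence $\Delta_{2n}<2(\Lambda+4)$. By convexity, $\Psi(t_{2n})-\Psi(t_*)\le2n\Delta_{2n}$, which proves (4.10).

**Step 3: mixing.** Draw $T_0$ uniformly from $[\hat t,\hat t+B^{-2}]$. After a good run, Lemma 4.2 and (4.10) bound its density with respect to $\pi$ by

$$2B^3Z_\pi e^{\Psi(\hat t)+1}\le\exp(C\kappa^2\Lambda^2).$$

The lazy kernel $(I+\bar J)/2$ contracts mean-zero functions in $L^2(\pi)$ by the factor $1-\gamma/2$. After $C\gamma^{-1}\kappa^2\Lambda^2$ steps, its state $T$ is within $\varepsilon/4$ of $\pi$ in total variation. Draw $Y\sim\mu_T$ and output $Y/T$.

Step 2 uses at most $C\kappa^2\Lambda^3$ draws, and Step 3 at most $C\kappa^6\nu_0^{-2}\Lambda^3$. Each shift costs $C\kappa\log(2\kappa d)$ gradient evaluations. Finally, replacing the at most $N$ exact draws by draws with error $\varepsilon/(2N)$ changes the output law by at most $\varepsilon/2$, as one sees by coupling them successively. ∎

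## Appendix A Some technical estimates

### A.1 Results from the literature

Let $\mu\propto e^{-f}$ and $\mu'\propto e^{-f'}$ be probability measures on $\mathbb R^d$, with smooth potentials whose Hessians lie between $I_d$ and $\kappa I_d$.

**(A1)** (Brascamp and Lieb, 1976.) Let a probability measure on an open convex set have a $C^2$ potential with positive definite Hessian $H$. Then $\mathrm{Var}\,\varphi\le\mathbb E\langle\nabla\varphi,H^{-1}\nabla\varphi\rangle$ for locally Lipschitz $\varphi\in L^2$. In particular, $\mathrm{Var}_\mu\varphi\le\mathbb E_\mu\|\nabla\varphi\|^2$.

**(A2)** (See Cordero-Erausquin, Fradelizi and Maurey, 2004.) Let $L=\Delta-\langle\nabla f,\nabla\rangle$. The functions $L\varphi$ with $\varphi\in C_c^2$ are dense among the mean-zero functions in $L^2(\mu)$. They satisfy Bochner's formula

$$\mathbb E_\mu(L\varphi)^2=\mathbb E_\mu\sum_{i,j}(\partial_{ij}\varphi)^2+\mathbb E_\mu\langle\nabla\varphi,\nabla^2f\,\nabla\varphi\rangle .$$

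**(A3)** (Brenier, 1991; Caffarelli, 2000.) There is a gradient of a convex function that maps $\mu$ to $\mu'$, and it is $\sqrt\kappa$-Lipschitz. Its inverse is the corresponding map from $\mu'$ to $\mu$.

**(A4)** (Talagrand's inequality; Otto and Villani, 2000.) For any probability measure $\tilde\mu$, there is a coupling of $Z\sim\tilde\mu$ and $Y\sim\mu$ with $\mathbb E\|Z-Y\|^2\le2\,\mathrm{KL}(\tilde\mu\,|\,\mu)$.

**(A5)** (Bretagnolle and Huber, 1979.) Any two probability densities satisfy $\int\min\{p_1,p_2\}\ge\frac12e^{-\mathrm{KL}(p_1|p_2)}$.

**(A6)** (Andrieu, Lee, Power and Wang, 2024.) The lazy RWM chain for $\mu$ with $N_d(0,(\kappa d)^{-1}I_d)$ increments has spectral gap at least $c/(\kappa d)$. If $f$ is minimal at $0$ and the chain starts from $N_d(0,\kappa^{-1}I_d)$, it reaches total variation error $\eta$ within $C\kappa d\log(2\kappa d/\eta)$ steps.

**(A7)** (Altschuler and Chewi, 2024.) Given the minimiser of $f$, one can sample from $\mu$ with total variation error $\eta$ using $\kappa d^{1/2}\,\mathrm{polylog}(\kappa d/\eta)$ evaluations of $(f,\nabla f)$.

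**(A8)** (Bobkov, 1999.) Every log-concave probability measure on $\mathbb R$ satisfies a Poincaré inequality with a finite constant.

### A.2 A random walk for the logistic law

**Lemma A.1.** *Let $\rho$ be the standard logistic density and let $0<h\le1$. For every $f\in L^2(\rho)$,*

$$\mathrm{Var}_\rho f\le Ch^{-3}\,\mathcal I,\qquad\mathcal I=\iint_{|z-u|\le h}(f(z)-f(u))^2\rho(z)\,dz\,du .$$

*Proof.* By truncation, we may assume that $f$ is bounded. Put $f_h(z)=h^{-1}\int_z^{z+h}f$. Jensen's inequality gives $\int(f-f_h)^2\rho\le\mathcal I/h$. For almost every $z$,

$$h^2f_h'(z)^2=(f(z+h)-f(z))^2\le\frac2h\int_z^{z+h}\big\{(f(z+h)-f(u))^2+(f(u)-f(z))^2\big\}\,du .$$

Since $\rho(z)\le e\rho(z+h)$, this gives $\int(f_h')^2\rho\le2(1+e)h^{-3}\mathcal I$. Apply (A8) to $f_h$ and use $\mathrm{Var}_\rho f\le2\,\mathrm{Var}_\rho f_h+2\int(f-f_h)^2\rho$. ∎

### A.3 Proof of Proposition 2.1

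Let $\chi$ be smooth, even and convex, with $\chi(z)=|z|$ for $|z|\ge1/3$. For $u,v>0$, put

$$\psi(u,v)=\frac{u+v}2\Big\{1+\chi\Big(\frac{u-v}{u+v}\Big)\Big\}.$$

This function is convex and homogeneous of degree one. It is at least $\max\{u,v\}$, with equality when one argument is at least twice the other. Its first derivatives are nonnegative with sum in $[1,4/3]$, and its second derivatives are $O(1/(u+v))$.

Let $x_*=\sqrt d\,e_1$, where $e_1$ is the first coordinate vector, and define

$$V_1=\tfrac12(1+\|x\|^2),\qquad V_2=\tfrac18\|x-x_*\|^2+2d,\qquad V=\psi(V_1,V_2).$$

Since $\|\nabla V_i\|^2\le2V_i$, we have $I_d/4\preceq\nabla^2V\preceq CI_d$. The lift $F=\psi(t^2V_1(y/t),t^2V_2(y/t))$ is positive, convex and homogeneous of degree two. Hence $\sqrt F$ is convex, and so is $\sqrt V$.

We have $V=V_2$ near $x_*$, so $x_*$ is the minimiser, and $V=V_1$ for $\|x\|\ge6\sqrt d$. Translating and rescaling $V$ gives (1.2) with a universal $\kappa$. This replaces $(Y,T)$ by constant multiples of $U=Y-Tx_*$ and $T$, so it suffices to study the pair $(U,T)$.

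Let $\Pi_1$ be the law with density proportional to $t^{\nu-1}e^{-(t^2+\|y\|^2)/2}$. The unnormalised density of $\Pi$ is at most that of $\Pi_1$, with equality on $\{\|y\|\ge6\sqrt d\,t\}$. This set has $\Pi_1$-probability bounded below in terms of $\nu$ only. Therefore $\Pi\le C_\nu\Pi_1$.

The $t$-marginal of $\Pi_1$ is atomless and does not depend on $d$, so $\mathrm{Var}_\Pi T$ is bounded below in terms of $\nu$. On the other hand, $T+U_1/\sqrt d=Y_1/\sqrt d$, so

$$\mathbb E\,\mathrm{Var}(T\mid U)\le\mathbb EY_1^2/d\le C_\nu/d .$$

This proves part 1.

For part 2, $\partial_t^2F$ takes both of the values $1$ and $17d/4$. If $\Sigma\preceq\nabla^2F\preceq\kappa'\Sigma$ everywhere for a fixed positive definite $\Sigma$, then $\kappa'\ge17d/4$. ∎
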